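# Relative-Error Anomaly Detection in $k+1$ Passes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study streaming algorithms for two PCA based anomaly scores, the rank-$k$ projection distance and the rank-$k$ leverage score. Sketching approximates both in space linear in the dimension $d$, but only with additive error. We ask what it costs to approximate the score of every point with *relative* error, for data that is approximately rank $k$ and has a spectral gap.

For projection distances and every fixed $k\ge2$, the answer is exactly $k+1$ passes. We give a $(k+1)$-pass algorithm that computes $(1\pm\varepsilon)$-approximations in $\tilde O(d)$ space. With $k$ passes, even a polynomial approximation factor requires $\Omega(d^2\log d)$ bits, the order of the size of the covariance matrix. For leverage scores, the same lower bound holds for every constant number of passes.

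## 1 Introduction

A common way to find anomalies among the rows of a matrix $A\in\mathbb R^{n\times d}$ is to compare each row with the top $k$ principal subspace. The *projection distance* $T^k(i)$ is the squared distance of row $a_{(i)}$ from this subspace. The *leverage score* $L^k(i)$ measures how unusual the row's position within the subspace is. Storing $A^TA$ gives both scores in two passes and quadratic space. Sharan, Gopalan and Wieder [1] showed that linear space suffices if we accept additive error, which for $T^k(i)$ is $\varepsilon\|a_{(i)}\|^2$.

An additive guarantee says less as the low-rank model fits better. Consider sensors whose readings obey linear conservation laws up to very small noise. A faulty reading may be a thousand times farther from the subspace than any other, while its residual is still a tiny fraction of its norm. To rank such points correctly at all scales we need relative error.

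The obvious approach computes the subspace more accurately than the smallest residual. This costs quadratic space, or a number of passes that grows with the accuracy. Can we obtain relative error in near-linear space, with a number of passes that does not depend on how small the scores are?

### 1.1 Our Results

We determine when this is possible. In this overview $k$, $\varepsilon$ and the spectral gap are constants.

**Relative error in $k+1$ passes:** We approximate every projection distance within a factor $1\pm\varepsilon$ using $k+1$ passes and $O(d\log n)$ words. A row that lies in the principal subspace receives the score zero, although the algorithm only ever knows that subspace roughly.

**A matching lower bound:** For every $k\ge2$, an algorithm with $k$ passes needs $\Omega(d^2\log d)$ bits, even for a polynomial approximation factor. So the space complexity is quadratic for $2,3,\dots,k$ passes, and falls to near-linear at $k+1$.

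**Leverage scores are harder:** No constant number of passes gives relative error for $L^k$ in subquadratic space, even when $k=1$.

**Technical contributions.** A polynomial $q$ of degree $k$ can vanish at the top $k$ eigenvalues, and then $q(A^TA)$ removes the principal component of a row exactly. We cannot find this polynomial, but each row can find an adequate substitute by solving a small least squares problem. The lower bound shows that the degree must be paid for in passes. Its main tool is a smoothness theorem: after few rounds of communication, the outputs of a chain of Gaussian matrices have a law that is nearly invariant under small shifts.

**Outline.** Section 2 fixes the model, Section 3 states the results and Section 4 discusses earlier work. Section 5 proves the residual bounds, which Section 6 uses to analyze the algorithm. Section 7 proves the lower bounds, with the smoothness theorem deferred to Appendix A.

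## 2 Notation and Setup

Let $M=A^TA$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ and orthonormal eigenvectors $v^{(j)}$. For $a\in\mathbb R^d$ define
$$T^k(a)=\sum_{j>k}\langle a,v^{(j)}\rangle^2,\qquad L^k(a)=\sum_{j\le k}\langle a,v^{(j)}\rangle^2/\lambda_j .$$
We write $T^k(i)$ and $L^k(i)$ when $a=a_{(i)}$. The Euclidean and operator norms are both denoted $\|\cdot\|$.

**Assumptions.** We use the two assumptions of [1]. Our hard instances satisfy both.

*Assumption 1.* $A$ is $(k,\Delta)$-separated: $\lambda_k-\lambda_{k+1}\ge\Delta\lambda_1>0$.

*Assumption 2.* $A$ is approximately rank $k$: $\lambda_1+\dots+\lambda_k\ge\|A\|_F^2/10$.

**Setup.** The rows arrive in the same order in each pass. Entries are $b$-bit integers, and a word has $O(b+\log(nd/\varepsilon\Delta))$ bits. The algorithm knows $k$ and $\Delta$. Our algorithms output each score as its row arrives in the last pass. Our lower bounds allow the scores to be written to a write-only tape at any time and in any order.

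## 3 Guarantees for relative-error anomaly detection

**Projection distances from sketched residuals.** Let $K=(5/\Delta)^k$. Call $\tau$ a *threshold* if
$$\lambda_{k+1}+\Delta\lambda_1/4\le\tau\le\lambda_k-\Delta\lambda_1/4 .$$
Given $\tau$, define
$$\mathcal Q=\Big\{1+\sum_{j=1}^kc_j(1-x/\tau)^j\ :\ c_j\ge0,\ \ 1+\sum_jc_j\le K\Big\}.$$
For $q\in\mathcal Q$, let $f_q(x)=\min\{1,\tfrac4\Delta(1-x/\tau)\}/q(x)^2$ on $[0,\tau]$, and $f_q(x)=0$ for $x>\tau$.

> **Algorithm 1: Projection distances with relative error**
>
> **Input:** A sample size $\ell'$, and $R\in\mathbb R^{d\times\ell}$ with independent entries $\pm1/\sqrt\ell$.
>
> **Pass $j=1,\dots,k$:** Compute and keep $M^jR=\sum_ia_{(i)}\big(a_{(i)}^TM^{j-1}R\big)$. In the first pass, also draw $\ell'$ independent rows with probability proportional to squared length. Let $\tilde M$ be the average of $\|A\|_F^2\,aa^T/\|a\|^2$ over these rows.
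>
> **SVD:** Write $\tilde M=\tilde V\tilde\Lambda\tilde V^T$, where $\tilde V$ has at most $\ell'$ columns. Set $\tau\approx(\tilde\lambda_k+\tilde\lambda_{k+1})/2$.
>
> **Pass $k+1$:** For each row $a$, find $q\in\mathcal Q$ minimizing the norm of $z=R^Tq(M)a$. With $u=\tilde V^TRz$, output
> $$\tilde T^k(a)=f_q(0)\|z\|^2+u^T\big(f_q(\tilde\Lambda)-f_q(0)I\big)u .$$

Since $R^TM^ja=(M^jR)^Ta$, the minimization uses only stored data. It is a least squares problem over a simplex in $k$ variables.

**Theorem 1.** *Let $A$ satisfy Assumptions 1 and 2, and let $0<\varepsilon<1$. With probability at least $0.9$, one can compute estimates with $|\tilde T^k(i)-T^k(i)|\le\varepsilon T^k(i)$ for all $i$, using either*

*(a) $k+1$ passes and $d\cdot(5/\Delta)^{O(k)}\varepsilon^{-4}\log n$ words; or*

*(b) $O\big(\Delta^{-1}(k\log(2/\Delta)+\log(1/\varepsilon))\big)$ passes and $d\cdot\mathrm{poly}(k,\Delta^{-1},\varepsilon^{-1},\log n)$ words.*

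**Lower bounds.** Call $A$ *$C$-bounded* if it has at most $d^C$ rows, has integer entries of magnitude at most $d^C$, and satisfies both assumptions with $\Delta=0.9$.

**Theorem 2.** *For all $k\ge2$ and $c\ge1$ there is a $C$ such that the following holds for all large $d$. No $k$-pass algorithm with $c\,d^2\log d$ bits of memory approximates all $T^k(i)$ within a factor $d^c$, with probability $2/3$, on every $C$-bounded input.*

On these inputs, $k+1$ passes need only $O(d\log^2d)$ bits. Two passes need $O(d^2\log d)$ bits, by storing $M$. So Theorem 2 is tight in the number of passes and in the order of the space.

**Theorem 3.** *For all $k,p,c\ge1$ there is a $C$ such that the following holds for all large $d$. No $p$-pass algorithm with $c\,d^2\log d$ bits of memory approximates all $L^k(i)$ within a factor $d^c$, with probability $2/3$, on every $C$-bounded input.*

## 4 Related Work

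The closest work is [1]. Besides its additive algorithms, it proves an $\Omega(d/p)$ bound for multiplicative approximation in $p$ passes, which leaves open the whole range between $d$ and $d^2$. Earlier sketching methods for PCA residuals appear in [2, 3]. Relative error is known for the total residual $\sum_iT^k(i)$ [4, 5] and for full leverage scores [6]. The rank-$k$ guarantees in [6] concern a nearby low-rank matrix rather than the principal subspace itself. One-pass quadratic lower bounds are known for outputting a null vector [7] or an accurate top eigenvector [8].

Bounding an angle by a residual goes back to Davis and Kahan [9]. Random projections of Krylov sequences are used by Wiedemann [10] and in sketched Krylov solvers [11]. Applying an operator to the sketch in advance, so that one computation serves all rows, is an idea from [12, 6]. Our algorithm combines these ideas with a separate choice of polynomial for each row.

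Our lower bound uses the pointer chasing and round elimination paradigms [13, 14]. Lemma 6 is a real analogue of the min-entropy argument of Langberg et al. for matrix chains over $\mathbb F_2$ [15]. Robust linear independence was used for memory lower bounds in [16]. The high-moment argument in Lemma 7 is in the style of two-source extractor proofs [17].

## 5 Residual Polynomial Bounds

Fix a threshold $\tau$. Every $q\in\mathcal Q$ satisfies $1\le q\le K$ on $[0,\tau]$. The first lemma gives a constant factor approximation.

**Lemma 1.** *For every $a$, $\ T^k(a)\le\min_{q\in\mathcal Q}\|q(M)a\|^2\le K^2T^k(a)$.*

*Proof.* The first inequality holds because $q(\lambda_j)\ge1$ for $j>k$. For the second, take
$$q^*(x)=\prod_{j\le k}\frac{\lambda_j-x}{\lambda_j-\tau}=\prod_{j\le k}\Big(1+\frac{\tau}{\lambda_j-\tau}(1-x/\tau)\Big).$$
Its coefficients in powers of $1-x/\tau$ are nonnegative and sum to at most $(1+4/\Delta)^k\le K$, so $q^*\in\mathcal Q$. It vanishes at $\lambda_1,\dots,\lambda_k$. ∎

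The residual $q(M)a$ thus has the same scale as the quantity we want. Additive error *on the residual* is therefore relative error on the score.

**Lemma 2.** *Let $q\in\mathcal Q$ and $w=q(M)a$. Then $0\le f_q\le1$ and $T^k(a)=w^Tf_q(M)w$. For every positive semidefinite $\tilde M$,*
$$\|f_q(M)-f_q(\tilde M)\|\le3kK^2\|M-\tilde M\|_F/\lambda_1 .$$

*Proof.* We have $f_q(\lambda_j)=0$ for $j\le k$. For $j>k$ we have $1-\lambda_j/\tau\ge\Delta/4$, so $f_q(\lambda_j)=q(\lambda_j)^{-2}$. This proves the identity.

On $[0,\tau]$ we have $|q'|\le kK/\tau$. Since $\tau\ge\Delta\lambda_1/4$, the Lipschitz constant of $f_q$ is at most $(4/\Delta+2kK)/\tau\le3kK^2/\lambda_1$. For eigenpairs $(\lambda,v)$ of $M$ and $(\tilde\lambda,\tilde v)$ of $\tilde M$,
$$v^T\big(f_q(M)-f_q(\tilde M)\big)\tilde v=\big(f_q(\lambda)-f_q(\tilde\lambda)\big)v^T\tilde v,\qquad v^T(M-\tilde M)\tilde v=(\lambda-\tilde\lambda)v^T\tilde v .$$
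Summing squares over two eigenbases gives the bound, even in Frobenius norm. ∎

A higher degree removes the factor $K$.

**Lemma 3.** *Some polynomial $q^*$ of degree $O\big(\Delta^{-1}(k\log(2/\Delta)+\log(1/\varepsilon))\big)$ vanishes at $\lambda_1,\dots,\lambda_k$ and satisfies $|q^*-1|\le\varepsilon$ on $[0,\tau]$.*

*Proof.* Let $\chi(x)=\prod_{j\le k}(1-x/\lambda_j)$. Let $q^*$ be $\chi$ times the degree-$h$ Taylor polynomial of $1/\chi$ at zero. The Taylor coefficients are nonnegative. With $\zeta=1+\Delta/8$ and $x\in[0,\tau]$, we have $\zeta x/\lambda_j\le1-\Delta/8$ for $j\le k$. So the remainder at $x$ is at most $\zeta^{-h}/\chi(\zeta x)\le\zeta^{-h}(8/\Delta)^k$. As $0\le\chi(x)\le1$, it suffices to choose $h$ so that this is at most $\varepsilon$. ∎

## 6 Relative-Error Guarantees for Projection Distances

*Proof of Theorem 1(a).* Set $\mu=\varepsilon/(18kK^4)$, $\gamma=\varepsilon/(24K^2)$ and $\ell'=\lceil(100k/\mu)^2\rceil$. The matrix $\tilde M$ is an average of $\ell'$ independent matrices with mean $M$ and Frobenius norm $\|A\|_F^2\le10k\lambda_1$. Hence $\mathbb E\|M-\tilde M\|_F^2\le\mu^2\lambda_1^2/100$, and with probability $0.99$,
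$$\|M-\tilde M\|_F\le\mu\lambda_1 .$$
By Weyl's inequality, any rational $\tau$ within $\mu\lambda_1$ of $(\tilde\lambda_k+\tilde\lambda_{k+1})/2$ is then a threshold.

We use the standard subspace embedding property of sign matrices [18]. For a fixed subspace of dimension $r$ and $\ell=O((r+\log(1/\delta))/\gamma^2)$, with probability $1-\delta$ all $x,x'$ in the subspace satisfy
$$|x^TRR^Tx'-x^Tx'|\le\gamma\|x\|\|x'\| .$$
Take $\ell=O((\ell'+k+\log n)/\gamma^2)$. With probability $0.99$ the property holds, for every row $a$, on the span of $a,Ma,\dots,M^ka$ and the columns of $\tilde V$.

Fix a row $a$. Let $q$ be the polynomial chosen for it, and let $w=q(M)a$. By Lemma 1,
$$\|w\|^2\le\tfrac{1+\gamma}{1-\gamma}K^2T^k(a)\le3K^2T^k(a).$$
The embedding gives $\big|\|z\|^2-\|w\|^2\big|\le\gamma\|w\|^2$ and $\|u-\tilde V^Tw\|\le\gamma\|w\|$. Since
$$f_q(\tilde M)=f_q(0)I+\tilde V\big(f_q(\tilde\Lambda)-f_q(0)I\big)\tilde V^T,$$
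the output is within $4\gamma\|w\|^2$ of $w^Tf_q(\tilde M)w$. By Lemma 2,
$$|\tilde T^k(a)-T^k(a)|\le(4\gamma+3kK^2\mu)\|w\|^2\le\varepsilon T^k(a).$$

The matrices $\sqrt\ell\,M^jR$ have integer entries of $O(k)$ words and are stored exactly. The least squares problem is rational and is solved exactly, for instance by trying each face of the simplex. The last formula need only be evaluated within $\gamma\|z\|^2$, which changes $\varepsilon$ by a constant factor. Thus no step needs precision that depends on $T^k(a)$, and the space bound follows. ∎

*Proof of Theorem 1(b).* Find $\tau$ as above, now with $\mu=\Delta/8$. Let $p$ be the degree bound in Lemma 3. Compute $M^jR$ for $j\le p$, with $\ell=O((p+\log n)/\varepsilon^2)$. For each row output the minimum of $\|R^Tq(M)a\|^2$ over polynomials of degree at most $p$ that satisfy $|q-1|\le\varepsilon$ at $2p^2+1$ equally spaced points spanning $[0,\tau]$. This is a rational convex quadratic program.

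Markov's inequality for polynomials gives $\max|q'|\le(2p^2/\tau)\max|q-1|$ on $[0,\tau]$. So every feasible $q$ has $|q-1|\le2\varepsilon$ on the whole interval, and $\|q(M)a\|^2\ge(1-4\varepsilon)T^k(a)$. The polynomial of Lemma 3 is feasible and gives at most $(1+\varepsilon)^2T^k(a)$. Apply the embedding property and rescale $\varepsilon$. ∎

## 7 Streaming Lower Bounds

For one row $a$ known in advance, $R^TM^ka$ can be computed from both ends in about $k/2$ passes. To reach the exact bound we must prevent the algorithm from learning which row matters. We hide that row in a tree of decoys, which the algorithm can descend only one level per pass.

In this section $k\ge2$ is fixed and $d\to\infty$. We write $U\approx U'$ if the two laws have total variation distance $o(1)$.

### 7.1 Preliminaries

Let $m=2k^2+1$. Choose dimensions $d_0,\dots,d_m=\Theta(d)$ with $d_{t-1}=8^{m+3}d_t$ and $\sum_td_t\le d/2$. There are $2m$ players, holding independent standard Gaussian matrices $G_t,G'_t\in\mathbb R^{d_t\times d_{t-1}}$. Fix $X_0\in\mathbb R^{d_0\times k}$ with orthonormal columns, and let $h_j=1+j/(10k)$. Define
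$$W_t=G_t+G_t',\qquad X_t=W_tX_{t-1},\qquad\phi_t=(h_j^{-t-1})_{j\le k},\qquad y_t=X_t\phi_t .$$
We call $y_t$ the $t$-th *block* of $y=(y_0,\dots,y_m)$. Any $k$ consecutive vectors $\phi_t$ are linearly independent, by the Vandermonde determinant.

In a *round*, the players write messages of $O(d^2\log d)$ bits on a blackboard in the order
$$G_1,\dots,G_m,G_m',\dots,G_1' .$$
A *protocol of depth $t_0$* has public coins, and its matrices with $t\le t_0$ are public. It starts with a *preamble* of $O(d\log d)$ bits, written in any fixed order, and then runs in rounds. Its *view* $\Pi$ consists of all public data and all messages.

For any constant $C$, a preamble can publish a vector $\bar y$ with $\|\bar y-y\|\le d^{-C}$, with probability $1-o(1)$. The players compute $X_1,X_2,\dots$ in turn, rounding to $O(\log d)$ bits per entry. We may take $\bar y_t=y_t$ for $t\le t_0$.

**Theorem 4 (Smoothness).** *Consider a protocol of depth $t_0$ with at most $k-1$ rounds. There is a constant $C$ such that*
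$$(\Pi,y)\approx(\Pi,y+v),$$
*uniformly over all fixed $v$ with $\|v\|\le d^{-C}$ supported on the blocks $t\ge t_0+2k$. The constant $C$ and the error depend only on $k$ and the bounds on the preamble and message lengths.*

The proof is in Appendix A.

### 7.2 Hiding a Point among Decoys

Let $N=d^3$ and $t_i=2ki$. We will choose inverse powers $\eta_1,\dots,\eta_k$ of $d$, in this order, with $\eta_{i+1}\le\eta_i/d^2$.

Take the complete $N$-ary tree of depth $k$. Give each node at depth $i\ge1$ an independent label. The label has independent $\mathcal N(0,\eta_i^2)$ coordinates in the blocks $t>t_i$, and is zero elsewhere. For a leaf $j\in[N]^k$, let $w(j)$ be the sum of the labels on its path.

Draw a uniform leaf $J=(J_1,\dots,J_k)$. A new player, the *list player*, receives all labels and the vector $y+w(J)$. She can therefore form the candidates
$$z(j)=y+w(J)-w(j),$$
among which $z(J)=y$. She writes $O(d^2\log d)$ bits at the start of each round.

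**Lemma 4.** *For suitable $\eta_1,\dots,\eta_k$, depending only on $k$, $d$ and the message lengths, the messages of $k$ rounds identify $J$ with probability $o(1)$.*

*Proof.* Fix the coins of the protocol. Let $\mathbf G$ denote all the matrices and $\Pi_i$ the messages of the first $i$ rounds. Let $w_i$ be the label at depth $i$ on the path to $J$, and let $S_i$ be the collection of labels strictly below that node. We prove by induction that
$$(\mathbf G,J,S_i,\Pi_i)\approx(\mathbf G,J,S_i,\Pi_i^*).\tag{1}$$
Here $\Pi_i^*$ is computed from the view of an $i$-round protocol of depth $t_i$ *without the list player*, whose coins are $J_1,\dots,J_{i-1}$ and fresh randomness. This proves the lemma, since $\Pi_k^*$ is independent of $J_k$. The case $i=0$ is trivial, so assume (1) for $i-1$.

*The next message.* Put $Z=(\Pi_{i-1},J_{<i})$ and $u=y+w_i+\dots+w_k$. The labels outside $S_{i-1}$ are a priori independent of $(\mathbf G,J,S_{i-1})$. The list player's input is a function of those labels and of $(J_{<i},u,S_{i-1})$. By the rectangle property, the law of her $i$-th message given $(\mathbf G,J,S_{i-1},\Pi_{i-1})$ is therefore a kernel $\mathsf K(Z,u,S_{i-1})$.

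Using the induction hypothesis, replace $\Pi_{i-1}$ by $\Pi^*_{i-1}$, and draw the next message from the same kernel. Now $(Z,\mathbf G)$ is independent of $(J_{\ge i},S_{i-1})$.

*The message says little about the planted branch.* The collection $S_{i-1}$ consists of $N$ independent branches $B_1,\dots,B_N$, with $B_{J_i}=(w_i,S_i)$. For fixed values $Z_0,u_0$, let $\bar{\mathsf K}(Z_0,u_0)$ be the kernel averaged over all branches. Let $\psi(Z_0,u_0,j,B)$ be its total variation distance from the average taken with $B_j=B$ held fixed.

The mutual informations between the message and the individual branches sum to at most the message length. By Pinsker's inequality,
$$\mathbb E_{j,B}\,\psi(Z_0,u_0,j,B)\le\sqrt{O(d^2\log d)/N}=o(1).$$
By independence, $\mathbb E\,\psi(Z,y,J_i,B_{J_i})=o(1)$.

The shift $u-y$ is a function of $(J_{\ge i},B_{J_i})$, which is independent of $(Z,y)$. It is supported on the blocks $t>t_{i-1}+2k$, and has norm at most $d\eta_i$ with probability $1-o(1)$. Since $i-1\le k-1$, Theorem 4 applies to this shift once $\eta_i$ is small enough. Hence $\mathbb E\,\psi(Z,u,J_i,B_{J_i})=o(1)$ as well. So we may draw the message from $\bar{\mathsf K}(Z,u)$, changing its joint law with $(\mathbf G,J,B_{J_i},Z)$ by $o(1)$.

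*Simulating the message.* Make the matrices with $t\le t_i$ public. Extend the preamble to publish a vector $\bar y$ that is exact on the blocks $t\le t_i$ and satisfies $\|\bar y-y\|\le\eta_i/d$. The label $w_i$ does not appear in the tuple (1) for index $i$, and it now affects the message only through $u$.

Given the other variables, $u$ is Gaussian with variance $\eta_i^2$ per coordinate on the blocks $t>t_i$. With probability $1-o(1)$, its mean differs from $\bar y$ by at most $2\eta_i/d$, and only on those blocks. So we may replace $u$ by $\bar y+w_i'$, where $w_i'$ is a fresh public copy of $w_i$. The message can now be generated publicly, and the other players carry out round $i$. This proves (1). ∎

### 7.3 Reduction to Anomaly Scores

With probability $1-o(1)$ the following hold: all $\|G_t\|,\|G'_t\|\le d/2$; all candidates have norm at most $d^{m+1}$; and $\|z(j)-y\|\ge\eta_k$ for all $j\ne J$. We work on this event. Let $\xi\le d^{-m-2}$ be an inverse power of $d$, and put
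$$\delta_t=\xi^{2^{m-t}},\qquad\rho_t=\delta_0\cdots\delta_t,\qquad\text{so that}\quad\delta_t\rho_t=\xi\rho_m .$$

Split $\mathbb R^d$ into a *head* $\mathbb R^k$, numbered as block $-1$, the blocks $0,\dots,m$, and padding. Set $W_0=X_0$. Let $M_0$ be the symmetric matrix with $\mathrm{diag}(h_1,\dots,h_k)$ on the head, $\delta_tW_t$ in position $(t,t-1)$, its transpose in position $(t-1,t)$, and zeros elsewhere. For a candidate $z$ define
$$a(z)=(\mathbf 1,\rho_0z_0,\dots,\rho_mz_m).$$

The matrix $M_0$ is the sum of one public term and one term per player. Each term becomes positive semidefinite after adding $d^{-2}I$, and its owner contributes the rows of the square root. The stream consists of the rows $\zeta a(z(j))$, then the public rows, then the players' rows in speaking order.

We take $\zeta$ to be a sufficiently small inverse power of $d$, and round all entries to a sufficiently fine inverse polynomial grid. Then each candidate row moves by at most $\zeta\xi\rho_m$, and
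$$\|M-M_0-(2m+1)d^{-2}I\|\le2\xi\rho_m .\tag{2}$$
The top $k$ eigenvalues of $M$ are $h_j+o(1)$ and the others are $O(d^{-2})$. After clearing denominators, the input is $C$-bounded for a constant $C$. Let $\mathcal V$ be its principal subspace.

**Lemma 5.** *The vector $v_j=\big(e_j,(\rho_th_j^{-t-1}X_te_j)_{0\le t\le m}\big)$ is within $O(\xi\rho_md^{m+1})$ of $\mathcal V$.*

*Proof.* In $(M_0-h_jI)v_j$, the contributions of the head and the subdiagonal blocks cancel $-h_jv_j$ exactly. What remains in block $t-1$ is $\delta_t\rho_th_j^{-t-1}W_t^TX_te_j$, of norm $O(\xi\rho_md^{m+1})$. By (2), the same bound holds for $\|(M-h'I)v_j\|$, where $h'=h_j+(2m+1)d^{-2}$. Every eigenvalue of $M$ outside the top $k$ is at least $1/2$ away from $h'$. ∎

*Proof of Theorem 2.* We have $a(y)=\sum_jv_j$, so the planted row is within $O(\zeta\rho_m\xi d^{m+1})$ of $\mathcal V$.

Since $v_j=e_j+o(1)$, the largest principal angle between $\mathcal V$ and the head is $o(1)$. For $j\neq J$, the vector $a(z(j))-a(y)$ is orthogonal to the head and has norm at least $\rho_m\eta_k$. So every other candidate row is at distance at least $\zeta\rho_m(\eta_k/2-O(\xi d^{m+1}))$ from $\mathcal V$.

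Take $\xi=\eta_kd^{-\lceil c\rceil-m-2}$. The two kinds of scores then differ by a factor $\Omega(d^{2c+2})$, so a fixed cutoff separates their $d^c$-approximations. The players simulate each pass by a round. They hand on the memory state, and announce a candidate if its estimate falls below the cutoff. Each message has at most $2cd^2\log d$ bits for large $d$. They identify $J$ with probability $2/3-o(1)$, contradicting Lemma 4. ∎

*Proof of Theorem 3.* We treat rank one. For larger rank, add unit rows on $k-1$ new coordinates.

Use the chain of Section 7.1 with $p+1$ in place of $k$, so that Theorem 4 covers $p$ rounds. Build $M_0$ with a one-dimensional head of value $1$ and with $W_0=X_0\phi_m$. As in Lemma 5, the vector $v=(1,(\rho_tX_t\phi_m)_t)$ is within $O(\xi\rho_md^{m+1})$ of the principal line. Its last block is $\rho_my_m$.

Replace the candidates by the public rows $\zeta(-\rho_mx,0,\dots,0,e_1)$, for $x\in\xi\mathbb Z$ with $|x|\le d^{m+1}$. Let $Y$ be the first coordinate of $y_m$. The square root of the leverage score of row $x$ is
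$$\Theta(\zeta\rho_m)\big(|Y-x|\pm O(\xi d^{m+1})\big).$$
By announcing a row whose estimate is below a suitable cutoff, a $p$-round protocol finds $\hat Y$ with $|\hat Y-Y|=O(\xi d^{m+c+1})$, with probability $2/3-o(1)$.

Let $C_0$ be the constant of Theorem 4 at depth $0$, and choose $\xi$ so that this error is below $d^{-C_0}/2$. By Theorem 4, the disjoint event $|\hat Y-Y-d^{-C_0}|<d^{-C_0}/2$ also has probability at least $2/3-o(1)$. This is a contradiction. ∎

## 8 Conclusion

The two scores behave alike under additive error, but relative error separates them. In near-linear space, projection distances take exactly $k+1$ passes, and leverage scores take more than any constant. Our lower bounds use high, though polynomial, precision, and we have not optimized its exponent. We leave open whether exactly $k+1$ passes suffice with space polynomial in $k$.

## A Proofs for Section 7

We prove Theorem 4. We may assume there are exactly $k-1$ rounds. Fix a block $s\ge t_0+2k$. We first show that $y_s$ is smooth given $(\Pi,y_{<s})$, and then combine the blocks. Put $D=d_{s-1}$ and $r=\lfloor D/8\rfloor$.

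**Conditioning.** Let $x_t=X_t\phi_s$ and $E_t=\mathrm{span}\{X_t\phi_j:s-k<j<s\}$. Let $P_t$ be the projection onto $E_t^\perp$.

The norm $\|P_0x_0\|$ is a positive constant. Also $P_tx_t=P_tW_tP_{t-1}x_{t-1}$, and given $X_{t-1}$ the Gaussian vector $W_tP_{t-1}x_{t-1}$ is independent of $E_t$. Hence $\|P_{t_0}x_{t_0}\|\ge1/d$ with probability $1-o(1)$.

Condition on the public data. Then, for $t=t_0+1,\dots,m$ in turn, condition on the restrictions of $G_t$ and $G_t'$ to $E_{t-1}$. Discarding an event of probability $o(1)$, assume that $\|P_{t_0}x_{t_0}\|\ge1/d$ and that all revealed matrices and restrictions have norm at most $d$. The blocks $y_t$ with $s-k<t<s$ are now fixed. For $t>t_0$,
$$G_t=\text{fixed}+\Gamma_tP_{t-1},\qquad G'_t=\text{fixed}+\Gamma'_tP_{t-1},$$
with independent standard Gaussian matrices $\Gamma_t,\Gamma_t'$. We regard these as the players' inputs. Lemmas 6 and 7 hold under this conditioning, with uniform constants.

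A *prefix* $H$ consists of the messages up to a fixed point of the schedule. Let $\Gamma$ be one player's input and $\omega$ all the other inputs. Given $H$, they are independent, and $\Gamma$ is a Gaussian conditioned on a set of some measure $\mu_H$. A prefix has probability at most its $\mu_H$, so $\mathbb E\mu_H^{-1}\le2^{O(d^2\log d)}$. By Jensen's inequality,
$$\mathbb E\,\mu_H^{-2/r}\le d^{O(d)}.\tag{3}$$

**Definition.** Let $\beta_H(x,\eta)=\sup_F\Pr[\mathrm{dist}(x,F)<\eta\mid H]$, where $F$ ranges over subspaces of dimension at most $D/2$. A random vector $x$ is *$\alpha$-spread at $H$* if, for some constant $C$, we have $\mathbb E\beta_H(x,\eta)\le\eta^{\alpha D}$ for all $\eta\le d^{-C}$.

A vector that is spread at a prefix is also spread at every shorter prefix.

**Lemma 6.** *Let $\Gamma$ be a player's input or its transpose. Let $x'=Q\Gamma Px+z$ have at least $D$ coordinates, where $x,z$ are functions of $\omega$, and $P,Q$ are fixed orthogonal projections of corank less than $k$. Suppose this player is silent between the prefix $H$ and a later prefix $H'$.*

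*(a) If $H$ is the preamble and $\|Px\|\ge1/d$ always, then $x'$ is $\frac18$-spread at $H'$.*

*(b) If $x$ is $\alpha$-spread at $H$, with $\alpha\le\frac18$, then $x'$ is $\frac\alpha8$-spread at $H'$.*

*Proof.* Choose any subspace $F$ of dimension at most $D/2$ for each value of $H'$. Since the player is silent, $F$ is a function of $(H,\omega)$.

We use one small-ball estimate. If $F$ and $z_0$ are fixed, $g$ is standard Gaussian and $\epsilon\le\sigma$, then
$$\Pr[\mathrm{dist}(\sigma Qg+z_0,F)<\epsilon]\le(\epsilon/\sigma)^{D/3}.\tag{4}$$
To see this, project onto $(F+\ker Q)^\perp$, which has dimension at least $D/3$, and bound each coordinate separately.

For (a), apply (4) for each fixed $\omega$ and each of the $d^{O(d)}$ possible preambles. A union bound gives $\Pr[\mathrm{dist}(x',F)<\eta]\le d^{O(d)}(d\eta)^{D/3}$. This is at most $\eta^{D/8}$ for $\eta\le d^{-C}$.

For (b), let $\mathcal E$ be the event $\mathrm{dist}(x',F)<\eta^2$, and fix $H$. Draw $r$ independent copies of $\omega$ from its conditional law, giving vectors $x^1,\dots,x^r$. Draw one *unconditioned* Gaussian $\Gamma$, and expose the copies and the products $\Gamma Px^j$ in order.

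Except with conditional probability $\beta_H(x,\eta)$, the vector $Px^j$ is at least $\eta$ away from the span of its predecessors. In that case $\Gamma Px^j$ has a fresh Gaussian component of scale at least $\eta$, and (4) applies. So $\mathcal E$ holds for all copies with probability at most $(\beta_H(x,\eta)+\eta^{D/3})^r$. Conditioning $\Gamma$ costs a factor $\mu_H^{-1}$, and Jensen's inequality gives
$$\Pr[\mathcal E\mid H]\le\mu_H^{-1/r}\big(\beta_H(x,\eta)+\eta^{D/3}\big).$$
By Cauchy–Schwarz and (3), $\Pr[\mathcal E]\le d^{O(d)}\eta^{\alpha D/2}$. This is at most $(\eta^2)^{\alpha D/8}$ for $\eta\le d^{-C}$. ∎

We apply this lemma in both directions along the chain, which is why each $W_t$ is split between two players.

**Lemma 7.** *There is a constant $C$ such that every $\theta\in\mathbb R^{d_s}$ with $\Theta:=\|\theta\|\ge d^C$ satisfies*
$$\mathbb E\,\Big|\mathbb E\big[e^{\mathrm i\langle\theta,y_s\rangle}\mid\Pi,y_{<s}\big]\Big|\le\Theta^{-4d_s}.$$

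*Proof.* Append silent rounds to the protocol, and let a player's $j$-th *turn* be her message in round $j$. Put $g_j=(W_s\cdots W_{s-j+1})^T\theta/\Theta$. Lemma 6 gives, by induction on $j$:

- For $1\le j\le s-k-t_0$, the vector $x_{t_0+j}$ is $8^{-j}$-spread just before the $j$-th turn of $G'_{t_0+j}$.
- For $1\le j\le k-1$, the vector $g_j$ is $8^{-j}$-spread just before the $j$-th turn of $G_{s-j+1}$.

Part (a) gives the base cases. In each sequence, the next player's $j$-th turn immediately precedes the current player's $j$-th turn. She is then silent until her $(j+1)$-st turn, so part (b) gives the step.

Let $\Gamma=\Gamma_{s-k+1}$, and let $H$ end with its owner's last message, in round $k-1$. Put $g=g_{k-1}$, $x=x_{s-k}$, $P=P_{s-k}$ and $\alpha=8^{-m}$. Since $s-k-t_0\ge k$, both $g$ and $x$ are $\alpha$-spread at $H$. They are functions of $\omega$, and
$$\langle\theta,y_s\rangle=\Theta\,g^T\Gamma Px+(\text{a function of }\omega).$$
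Moreover $(\Pi,y_{<s})$ is a function of $(H,\omega)$. So it suffices to bound the mean of
$$b_H=\mathbb E_{\omega\mid H}\big|\mathbb E_{\Gamma\mid H}\,e^{\mathrm i\Theta g^T\Gamma Px}\big| .$$

Replace the absolute value by a unit phase depending on $\omega$, and exchange the expectations. Apply Jensen's inequality with exponent $2r$, and remove the conditioning on $\Gamma$. The Gaussian characteristic function then gives
$$b_H^{2r}\le\mu_H^{-1}\,\mathbb E\exp\big(-\tfrac12\Theta^2\|S\|_F^2\big),\qquad S=\sum_{j=1}^{2r}\pm\,g^j(Px^j)^T .$$
Here the pairs $(g^j,x^j)$ are independent copies of $(g,x)$ given $H$, and the signs are fixed.

Let $\eta=\Theta^{-1/8}$. Call $j$ *good* if each of $g^j$ and $Px^j$ has norm at most $1/\eta$ and is at least $\eta$ away from the span of its own predecessors. Given the earlier copies, $j$ is bad with probability at most
$$\epsilon_H=\beta_H(g,\eta)+\beta_H(x,\eta)+\Pr\big[\max(\|g\|,\|x\|)>1/\eta\mid H\big].$$
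Spreadness and the Gaussian tail bound for operator norms give $\mathbb E\epsilon_H\le3\eta^{\alpha D}$ when $C$ is large. More than $r/2$ indices are bad with probability at most $2^{2r}\epsilon_H^{r/2}$.

Otherwise there are $n_1$ good indices and $n_0\le n_1/3$ bad ones. The good part of $S$ has rank $n_1$ and norm at most $2r\eta^{-2}$. The product of its nonzero singular values equals the product of the volumes spanned by the good $g^j$ and by the good $Px^j$, so it is at least $\eta^{2n_1}$. Its $(n_0+1)$-st singular value $\sigma$ therefore satisfies
$$\eta^{2n_1}\le(2r\eta^{-2})^{n_0}\sigma^{n_1-n_0},\qquad\text{whence}\qquad\sigma\ge\eta^4/\sqrt{2r}.$$
The bad part has rank at most $n_0$, so $\|S\|\ge\sigma$. We conclude that
$$b_H\le\mu_H^{-1/(2r)}\big(2\epsilon_H^{1/4}+e^{-\Theta/(8r^2)}\big).$$
By Cauchy–Schwarz and (3), for large $C$,
$$\mathbb Eb_H\le d^{O(d)}\big(\Theta^{-\alpha D/32}+e^{-\Theta/(8r^2)}\big)\le\Theta^{-\alpha D/64}.$$
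Finally, $\alpha D/64=8d_s$. ∎

**Lemma 8.** *There is a constant $C_1$ such that $(\Pi,y_{<s},y_s)\approx(\Pi,y_{<s},y_s+v)$, uniformly over $\|v\|\le d^{-C_1}$.*

*Proof.* It suffices to prove this under the conditioning above. Let $B=d^C$ be large enough that Lemma 7 applies for $\|\theta\|\ge B$, that $B\ge d^2$, and that $\|y_s\|\le B/2$ with probability $1-o(1)$.

Let $F_B$ be the Fejér density on $\mathbb R$, whose Fourier transform is $(1-|\theta|/B)_+$. Consider the de la Vallée Poussin kernel
$$\kappa_1=\frac{dF_{dB}-F_B}{d-1}.$$
Its transform lies in $[0,1]$ and equals $1$ on $[-B,B]$. Also $\|\kappa_1\|_1\le\frac{d+1}{d-1}$ and $\|\kappa_1'\|_1=O(dB)$, and $|\kappa_1|$ has mass $O(1/B)$ outside $[-1,1]$. Hence $\kappa=\kappa_1^{\otimes d_s}$ has $L^1$ norm $O(1)$, and absolute mass $o(1)$ outside $[-1,1]^{d_s}$. A shift by $v$ changes $\kappa$ by $O(d^2B\|v\|)$ in $L^1$.

Let $\nu$ be the law of $y_s$ given $(\Pi,y_{<s})$, and let $\nu'=\nu-\nu*\kappa$. By Lemma 7,
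$$\mathbb E\int|\widehat{\nu'}|\le\int_{\|\theta\|\ge B}\|\theta\|^{-4d_s}\,d\theta=O(B^{-3d_s}).$$
By Fourier inversion, the expected mass of $|\nu'|$ on $[-B,B]^{d_s}$ is $O((2B)^{d_s}B^{-3d_s})=o(1)$. Outside this cube, both $\nu$ and $\nu*|\kappa|$ have expected mass $o(1)$. So $\nu$ is on average within $o(1)$ of $\nu*\kappa$ in total variation. The latter changes by $o(1)$ under shifts of norm at most $1/(d^3B)$. ∎

*Proof of Theorem 4.* We prove the statement with $y_{\le s}$ in place of $y$, by induction on $s$, for all constants in the preamble bound. It is trivial for $s<t_0+2k$.

For the step, take $C_1$ from Lemma 8. Let $\eta=d^{-C_1-1}$, and let $e\sim\mathcal N(0,\eta^2I_{d_s})$ be independent of everything else. Extend the preamble so that it also publishes $\bar y_s$ with $\|\bar y_s-y_s\|\le\eta/d$, with probability $1-o(1)$. Keep $\Pi$ for the original view. Then
$$(\Pi,y_{<s},y_s)\approx(\Pi,y_{<s},y_s+e)\approx(\Pi,y_{<s},\bar y_s+e).$$

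The last law changes by $o(1)$ when its final component is shifted by at most $\eta/d$, because $e$ is Gaussian. It also changes by $o(1)$ when $y_{<s}$ is shifted on the allowed blocks by a sufficiently small inverse polynomial amount. This is the induction hypothesis for the extended protocol, whose view determines $(\Pi,\bar y_s)$. Shifts preserve total variation distance, so the first law has the same invariance. ∎
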